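# Trading Rules for Lexical Entries in Flat Combinatory Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau proved that the k-valued flat grammars over any finite set of flat branching rules are learnable from strings. We ask whether one finite set of flat rules can replace all of these sets, at the price of a larger bound on lexical ambiguity. The answer depends on the size of derivations. No set whose derivations have linear size can do so, and in particular no branching set. On the other hand, for every computable, nondecreasing and unbounded g, such a set exists with derivations of size O(n·g(n)), and its k-valued flat grammars are learnable from strings. We also compare several of Moreau's examples in this way, and find that Steedman's substitution rule cannot be traded for boundedly many AB types per word.

## 1 Introduction

Positive results for categorial grammars in Gold's model [1] usually bound the number of types given to each word. Kanazawa [2] showed that the k-valued AB grammars are learnable from strings, and introduced general combinatory grammars, in which the set of rules is a parameter. Costa Florêncio [3] and Moreau [4] gave sufficient conditions on this parameter. Moreau's condition, flatness, rests on Shinohara's bounded finite thickness [5], and it gives one learnability theorem for each set of rules.

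Is the parameter really needed? Lexicalism suggests that it is not: one would fix the rules once and leave all variation to the lexicon. For learning, however, it is not enough that the fixed rules generate the same languages. The translation must also keep the number of types per word bounded. We call a flat formalism *universal* if every branching flat formalism can be translated into it in this way.

We determine when a universal formalism exists. Section 3 shows that none has derivations of linear size. The obstruction already appears in a chain of extensions of AB grammars that all generate the same languages. Section 4 shows that any computable unbounded allowance beyond linear size is enough, and that learnability survives. Section 5 applies the same comparison to formalisms studied in [4].

Earlier comparisons of rule sets mostly concern weak generative capacity. AB grammars can be flattened without changing their languages [6, 7], while combinatory categorial grammars lose power when their rules cannot vary with the grammar [8]. These results do not concern classes of bounded lexical ambiguity, and we know of no previous treatment of our question. Three ideas are borrowed. The observation that a flat derivation is controlled from its root underlies Moreau's proof. Our lower bound is a covering argument of the kind used in communication complexity [9]. The use of an interpreter with constant slowdown follows Jones [10].

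## 2 Flat Formalisms

Types are terms built from operators and primitive types. Some positions of the operators are declared to be *argument positions*. In A/B and B\A, the only one is that of B. Slashes / associate to the left.

**Definition 1 (Flatness [4]).** A term is *flat* if its argument positions contain only primitive types or variables. In a rule A₁, …, Aⱼ → A₀, with j ≥ 1, an *argument variable* is a variable that occurs in an argument position of some premise. The other variables are *principal*. The rule is *flat* if:

- (F1) every variable of A₀ occurs in a premise;
- (F2) A₀, …, Aⱼ are flat;
- (F3) a principal variable occurs in no argument position of A₀, and occurs in each premise at most as often as in A₀.

**Definition 2 (Formalisms and grammars).** A *flat formalism* F consists of finitely many operators, finitely many flat rules, and a fixed sentence type s built from operators alone. It is *branching* if every rule has at least two premises. An *F-grammar* G over a finite vocabulary Σ is a finite set of entries w ▷ t, with w ∈ Σ and t flat. We write #G for the number of entries and ‖G‖ for the total size of their types. G is *k-valued* if each word has at most k types, and *rigid* if it is 1-valued.

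Grammars are therefore flat unless we say otherwise. L(G) is the set of strings from which s can be derived. The *structure* of a derivation is its tree, labelled with words and rule names but without types.

All types derived by a grammar are flat [4, Prop. 4], so argument variables always take primitive values. A variable is *cancelled* by a rule if it occurs in a premise but not in the conclusion. By (F3), it is an argument variable. We write γ(F) for the largest number of variables cancelled by one rule of F.

**Definition 3 (Size of derivations).** τ_F(n) is the supremum, over all F-grammars, of the number of rule applications in a derivation of s from at most n words. F is *linear* if there is a λ with τ_F(n) ≤ λn for all n.

A branching formalism is linear with λ = 1.

**Definition 4 (Absorption).** U *absorbs* F if, for all Σ and k, there is a k′ such that every language of a k-valued F-grammar over Σ is the language of a k′-valued U-grammar. U is *universal* if it absorbs every branching flat formalism.

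As Σ is finite, one may equally bound the total numbers of entries.

We use three published facts about finite elasticity.

- The structure languages of the k-valued F-grammars over Σ have finite elasticity [4, Prop. 7 and Cor. 2].
- Finite elasticity passes to inverse images under a relation that links each object to finitely many others [2].
- An indexed family of recursive languages with finite elasticity is learnable [11, 12].

**Proposition 1.** If τ_F is bounded by a computable function, then the k-valued F-grammars over Σ are learnable from strings.

*Proof.* Each string is the yield of finitely many structures of derivations, so finite elasticity passes from structures to strings. Membership is decided by trying all derivations within the bound. ∎

**Proposition 2.** Consider a derivation of s with r rule applications.

1. Its types are determined by its structure and by the values of the cancelled variables.
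2. Its types have size O(r + 1), with a constant depending only on F.

*Proof.* The root has type s. The type of a node fixes the values of the variables in the conclusion of its rule. Together with the cancelled variables, these fix the types of the children. Item 2 is essentially [4, Prop. 6]: by (F3), the size of a child's type exceeds that of its parent by at most the size of the rule. ∎

## 3 No Linear Flat Formalism Is Universal

### 3.1 A Chain of Extensions of AB Grammars

**Definition 5.** For c ≥ 1, the formalism R_c has the AB rules A/B, B → A and B, B\A → A. It also has constants δ, η, κ₁, …, κ_c and the rules

- Drop: A/C, δ → A
- Test: A/C/C, η → A/C
- Skipᵢ: A/Bᵢ/…/B₁/C, κᵢ → A/C, for 1 ≤ i ≤ c.

These rules are flat and branching, and γ(R_c) = c. The *results* of a type are the type itself and the types obtained by repeatedly removing its outermost argument.

**Proposition 3.** R_c generates exactly the context-free languages without the empty string, and R_{c+1} absorbs R_c.

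*Proof.* By induction, every derived type has the form P or P/p, where P is a result of a lexical type and p is a primitive type of the grammar. There are finitely many such types, so the language is context-free. Conversely, flat AB grammars generate all these languages [6], and they do not trigger the new rules. Likewise, an R_c-grammar does not trigger Skip_{c+1}. ∎

### 3.2 The Lower Bound

A U-grammar is *n-local* if its entries are exactly those used in a single derivation of a sentence of length at most n. The entries of such a grammar may be long, but together they carry little information. Logarithms are in base 2.

**Proposition 4.** Let γ = γ(U) and suppose τ_U(n) ≤ λn for all n. The n-local U-grammars over Σ define at most 2^{γλn log n + O(n)} languages.

*Proof.* There are 2^{O(n)} structures with at most n leaves and λn inner nodes. Each involves r ≤ γλn cancelled variables. By Proposition 2, the entries used are determined, up to a renaming of primitive types, by the structure and by the partition of these variables into classes of equal value. There are at most rʳ partitions. ∎

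Counting alone does not give the result, because a grammar can spread its information over several entries. We therefore use languages that can be almost entirely reconstructed from any sizeable part of them.

**Proposition 5.** Let U, γ and λ be as above, let c > γλ, and let 0 < θ < 1 − γλ/c. There are rigid R_c-grammars over five words, of arbitrarily large size m, such that each has a finite language and every U-grammar for that language has more than m^θ entries.

*Proof.* Choose β > 0 with γλ/c < 1/(1+β) < 1 − θ. For a large integer M, put q = ⌊M/log M⌋ and ℓ = ⌈M^β⌉.

*The grammars.* Let f = (f₁, …, f_ℓ) be a tuple of maps from {1, …, M} to {1, …, q}. The grammar G_f has the entries

d ▷ δ, e ▷ η, a ▷ κ₁, b ▷ κ_c,

and one entry for the word h. The type of h has final result s, and its arguments, read from the outermost, form ℓ blocks. Block i is

p₁, …, p_q, p_{fᵢ(1)}, …, p_{fᵢ(M)},

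where p₁, …, p_q are distinct primitive types. The size m = ‖G_f‖ is Θ(M^{1+β}) and does not depend on f.

No primitive type can be derived, so the AB rules never apply. Every sentence is h followed by words that act in turn on its type. Each of them shortens the type, so L(G_f) is finite.

Write J(i) = b^{⌊i/c⌋} a^{i mod c}. This string removes the i arguments lying just under the outermost one. For 1 ≤ y ≤ M and 1 ≤ z ≤ q, put

Q(y, z) = d^{z−1} J(q − z + y − 1) e J(M − y) d.

On block i, this string uncovers p_z, brings it next to p_{fᵢ(y)}, tests that the two are equal, and removes the rest of the block. Hence

h Q(y₁, z₁) … Q(y_ℓ, z_ℓ) ∈ L(G_f) if and only if fᵢ(yᵢ) = zᵢ for all i. (1)

Since |Q(y, z)| ≤ q + M/c + 2c, all these strings have length at most some n = (1 + o(1))ℓM/c.

*One local grammar almost determines f.* Suppose that every L(G_f) has a U-grammar with at most K entries. Fix f. For each of the M^ℓ tuples (y₁, …, y_ℓ), choose a derivation in this grammar of the corresponding sentence in (1). At least M^ℓ/2^K of the tuples use the same set of entries H. This H is n-local, and L(H) ⊆ L(G_f).

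Let Eᵢ be the set of pairs (yᵢ, zᵢ) occurring at place i in the tuples whose string (1) belongs to L(H). The sets Eᵢ depend only on L(H). By (1), Eᵢ is part of the graph of fᵢ, and ∏ᵢ|Eᵢ| ≥ M^ℓ/2^K. From 1 − x ≤ ln(1/x) we obtain

∑ᵢ (M − |Eᵢ|) ≤ M ∑ᵢ ln(M/|Eᵢ|) ≤ MK.

So L(H) determines all but at most MK values of f. A given language L(H) therefore arises in this way from at most q^{MK} tuples f.

*Counting.* There are q^{ℓM} tuples f, so Proposition 4 gives

(ℓ − K) M log q ≤ γλ n log n + O(n).

Now log q = (1 − o(1)) log M and log n = (1 + β + o(1)) log M. Thus

K ≥ (1 − (1+β)γλ/c − o(1)) ℓ.

The constant 1 − (1+β)γλ/c is positive. Also ℓ = Θ(m^{β/(1+β)}), and β/(1+β) > θ. For every large M it follows that some L(G_f) needs more than m^θ entries. ∎

**Corollary 1.** No linear flat formalism is universal. The formalisms R₁, R₂, … generate the same languages, but they form a strictly increasing chain for absorption, and no linear flat formalism absorbs all of them.

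*Remark.* The derivable types of G_f are the states of an automaton with O(mq) transitions. So L(G_f) has a flat AB grammar with O(mq) = O(m^{2−θ}) entries. For large c we can take θ close to 1. On the hardest of these languages, U is then hardly more economical than AB grammars.

## 4 Superlinear Derivations Allow a Universal Formalism

We now use unary rules to run an interpreter. Flatness creates two difficulties. A unary rule can neither invent a primitive type nor discard an arbitrary subterm. Moreover, any intermediate type may occur in some lexicon, so the bound on derivations has to be enforced from the root downwards.

### 4.1 Programs

*Data* are terms built from a constant nil, a binary operator ·, and *atoms* at(p) with p primitive. The position under "at" is the only argument position. The list [D₁, …, Dⱼ] is D₁·(…(Dⱼ·nil)). Symbols of finite alphabets are coded by data without atoms.

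**Definition 6.** A *program* is a finite set of flat rules q(B₁, …, Bᵢ) → q′(C₁, …, Cⱼ). The operators q and q′ are *states*, and their positions are *registers*. The B's and C's are data with variables, and argument variables occur only under "at". A datum Y is an *output* on input D if some run leads from in(D) to out(Y). No rule leaves the state out.

In constantly many steps, a program can inspect, open or build a node, move data between registers, and copy or discard an atom. It can also check that two data are equal, by a rule such as q(X, X) → q′(X, X). With lists as stacks, it can simulate a nondeterministic multitape Turing machine or a recursive procedure with constant slowdown. It can dismantle a datum in time proportional to its size.

**Proposition 6.** There is a program I with the following property. For every program Π there are a datum ⌜Π⌝ and a constant C such that, for all D, the outputs of I on ⌜Π⌝·D are those of Π on D. An output that Π reaches in r steps is reached by I in at most C(r + 1) steps.

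*Proof.* Consider the following moves on the front of a list. Each is a flat rule.

| Move | Before | After |
|---|---|---|
| pair (inverse: unpair) | [A, B, …] | [A·B, …] |
| push (inverse: pop) | […] | [nil, …] |
| swap | [A, B, …] | [B, A, …] |
| rotate | [A, B, C, …] | [C, A, B, …] |
| copy | [A, …] | [A, A, …] |
| compare | [A, A, …] | [A, A, …] |
| discard | [at(B), …] | […] |

The i-th element can be brought to the front without reordering the others. For i = 2, swap. For i > 2, pair, bring the (i−1)-th element to the front, then swap, unpair and rotate. So any permutation of an initial segment is a sequence of moves.

Keep the registers of Π in a list. Each rule of Π is then equivalent to a fixed sequence of moves, in which a pattern at(v) is treated as a unit. Unpair and pop to isolate the occurrences of the variables. Check that the pieces matched by the patterns at(v) are atoms, by copying and discarding. Compare the occurrences of each variable, adjust their number, and rebuild with push and pair. By (F1) there is always an occurrence to copy, and by (F3) only atoms need to be discarded.

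So Π amounts to a finite automaton whose edges carry moves. Let ⌜Π⌝ be its table. The program I follows a path in this table and performs the moves on a separate register. On reaching the final state, it dismantles its other registers and outputs the only element of the list. The time needed to find an edge depends only on Π. ∎

### 4.2 Generating Sentences in Linear Time

Fix distinct primitive types p_v for the words v. We use the following codes:

- ⌜p⌝ = at(p) and ⌜f(t₁, …, tⱼ)⌝ = [f, ⌜t₁⌝, …, ⌜tⱼ⌝] for types;
- for a string u, ⌜u⌝ is the list of the atoms at(p_v) of its words;
- for a grammar H, ⌜H⌝ is the list of the triples [v, at(p_v), ⌜t⌝] of its entries.

**Proposition 7.** Fix a linear flat formalism F, a vocabulary Σ, a word w and a bound N. There is a program Π_w with the following property. For every F-grammar H with #H ≤ N, the outputs on ⌜H⌝ are exactly the lists ⌜u⌝ with wu ∈ L(H). Each is reached by some run of O(|wu| + ‖H‖) steps.

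A direct bottom-up simulation would not do. For a flat rule such as A, A → A, it would have to dismantle a large type at each application. Instead we check the derivation top-down, after fetching from H the primitive types that the check needs.

*Proof.* An *annotated structure* is a structure that names an entry of H at each leaf and gives an atom for each cancelled variable at each inner node. The program has three stages.

*Stage 1: guessing an annotated structure.* Let D be a prefix-closed set of positions of a type t. The *truncation* t|D keeps the symbols at positions in D and replaces the maximal remaining subterms by a blank.

Two nondeterministic subroutines handle truncations.

- The first copies any truncation t|D of a lexical type in O(1 + |D|) steps, and leaves H intact.
- The second splits t|(D′ ∪ D″) into t|D′ and t|D″ in O(1 + |D′ ∩ D″|) steps. It duplicates the symbols of the common part. Each remaining subterm is handed whole to one side, and the other side receives a blank.

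For each variable of each rule, fix one of its occurrences in the premises and call it the *source*. Stage 1 guesses a structure bottom-up and keeps a truncation for each pending subtree. At a leaf, it copies a truncation of an entry. At an inner node, it opens the children's truncations along the premises and records the atoms found at the sources of the cancelled variables. It splits the data found at the other sources among the corresponding occurrences in the conclusion, and builds a truncation of the conclusion from them.

Every completed run yields some annotated structure, which is all that soundness will require. We show that the annotation of any given derivation with r rule applications is obtained by some run of O(r + 1) steps.

Define a set of positions D(x) for each node x, starting with D = ∅ at the root. Suppose x uses the rule A₁, …, Aⱼ → A₀.

- For an occurrence o of a variable in A₀, let D_o be the set of positions π such that oπ ∈ D(x).
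- For a variable v of A₀, let D_v be the union of the sets D_o over its occurrences. For a cancelled variable v, let D_v contain only the root position.
- For the i-th child xᵢ, let D(xᵢ) consist of the non-variable positions of Aᵢ, together with a copy of D_v under the source of v whenever that source lies in Aᵢ.

All these sets are prefix-closed. From the truncations of the children at the sets D(xᵢ), the procedure can record the correct atoms and build the truncation at D(x). This costs O(1 + e(x)) steps, where

e(x) = ∑_o |D_o| − ∑_{v in A₀} |D_v| ≥ 0.

Each variable has only one source, and ∑_o |D_o| ≤ |D(x)|. So, for a constant C depending only on F,

∑ᵢ |D(xᵢ)| + e(x) ≤ |D(x)| + C.

Summing over the inner nodes gives

∑_{x leaf} |D(x)| + ∑_{x inner} e(x) ≤ Cr.

The total cost is therefore O(r + 1).

*Stage 2: checking.* A recursive procedure receives a node x and the code of a type t. It either blocks or returns both unchanged. It is first called on the root and s. At a leaf, it compares t with the type of the named entry, in constant time.

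At an inner node, it opens t along A₀ and compares the pieces that correspond to the same variable. It then treats the premises one after another. To assemble the instance of Aᵢ, it uses the pieces themselves for the principal variables, and (F3) guarantees that there are enough of them. For the argument variables it copies atoms, taken from the pieces or from the annotation, and it blocks if the piece is not an atom. It calls itself on the child, opens the returned type to recover the pieces, and discards the copied atoms. After the last premise it rebuilds t.

This takes constant time per node. If the check succeeds, it has exhibited a derivation of s from entries of H. Conversely, it succeeds on the annotation of any such derivation.

*Stage 3: output.* The program checks that the first word is w, lists the atoms of the remaining words, and dismantles everything else. This takes O(r + 1 + ‖H‖) steps. As F is linear, r = O(|wu|). ∎

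### 4.3 The Universal Formalism

**Proposition 8.** Let g ≥ 1 be a computable, nondecreasing, unbounded integer function. There is a flat formalism U_g with τ(n) = O(n·g(n)) that absorbs every linear flat formalism.

*Proof.* Let a fixed machine compute g(0), g(1), … in unary. Let g′(j) be the last of the values g(0), …, g(j) that it completes within j steps, or 1 if there is none. Then g′ ≤ g, and g′ tends to infinity. The number T(j) = (j + 1)g′(j) can be computed in unary in O(T(j)) steps.

Take a deterministic program, the *clock*, which leads from snt(X) to out(X, Z) in O(T(j)) steps whenever X is a list of length j. Here Z is the list of T(j) copies of nil. No rule of the clock enters snt or leaves out, and its other states are new. It counts X by moving the elements to another register and back. So we may assume that each variable occurs exactly once on each side of each of its rules. The reversed rules are then flat too.

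U_g has the sentence type s = snt(nil) and three groups of rules:

1. the binary rule snt(at(B)·X), B → snt(X);
2. the reversed rules of the clock;
3. the rules of I, each with an extra register that changes from Z to nil·Z, and the idling rule out(X, Z) → out(X, nil·Z).

*Size of derivations.* Read any derivation from the root. The second premise of rule 1 is primitive, so it is a leaf. If there are n words, the leftmost branch therefore begins with n − 1 applications of rule 1 and reaches snt(X), where X lists the types of the last n − 1 words.

The rest of the branch is a chain of unary rules, which a lexical entry may end at any point. Read downwards, this chain follows the unique run of the clock to out(X, Z). Below that point only rules of group 3 occur, and each removes one element of Z. The whole derivation thus has O(n + T(n − 1)) = O(n·g(n)) rule applications, whatever the grammar.

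*Absorption.* Let F be linear and let G be an F-grammar with #G ≤ N. Define a U_g-grammar G′ by the entries

- v ▷ p_v, for each word v;
- w ▷ in(⌜Π_w⌝·⌜H⌝, nil), for each word w and each H ⊆ G;
- w ▷ snt(⌜u⌝), for each wu ∈ L(G) shorter than a bound n₀ chosen below.

In a derivation of a sentence wu by G′, the first word has a type of the second or third kind, and the other words have the first kind. A type of the third kind is the premise of no unary rule, so in that case wu ∈ L(G) directly. With a type of the second kind, the unary chain contains a run of I with output ⌜u⌝. By Propositions 6 and 7, wu ∈ L(H) ⊆ L(G).

Conversely, let wu ∈ L(G) have length n, and let H be the set of entries used in one of its derivations. By Proposition 2, ‖H‖ = O(n). So I outputs ⌜u⌝ within Cn steps, where C depends only on F, Σ and N. Choose n₀ such that g′(n − 1) ≥ C for all n ≥ n₀. For such n, the run can idle until its extra register has length T(n − 1). The reversed clock and rule 1 then complete the derivation. Shorter sentences have their own entries.

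Hence L(G′) = L(G), and #G′ is bounded in terms of F, Σ and N. ∎

Propositions 1 and 8 and Corollary 1 together answer our question.

**Corollary 2.** Let g ≥ 1 be a computable nondecreasing integer function. The following are equivalent:

- some universal flat formalism satisfies τ(n) ≤ C·n·g(n) for a constant C and all n;
- g is unbounded.

In that case the k-valued grammars of this formalism are learnable from strings, for every k.

## 5 Application to some Known Formalisms

We compare five branching flat formalisms from [4].

- AB has the two application rules.
- AB⁺ adds the repetitive rules A/⁺B, B → A/⁺B and A/⁺B, B → A, with their mirror images.
- ABᴮ adds to AB the composition rule A/B, B/C → A/C and its mirror image.
- CCG adds to ABᴮ the substitution rule A/B/C, B/C → A/C and its mirror image [13].
- CLG, the categorial link grammars, has the sentence type d(nil, nil) and the two rules below, where c::L is cons(c, L):

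  d(L, c::R), d([c], nil) → d(L, R)

  d(nil, [c]), d(c::L, R) → d(L, R).

All five have γ = 1, so by Proposition 5 none of them absorbs R₂.

### 5.1 AB Grammars, Their Extensions and Link Grammars

The conversions in this subsection are classical [6, 14]. What matters here is that the number of entries or productions does not depend on their length. Context-free grammars have no empty productions.

**Proposition 9.** An AB grammar with N entries, flat or not, has an equivalent context-free grammar with at most 2N productions. For flat grammars in AB⁺, ABᴮ or CLG, 3N productions suffice.

*Proof.* For AB, take the results of the lexical types as nonterminals. The productions are A → (A/B) B, A → B (B\A) and t → w. They correspond to the edges of a forest in which A is the parent of A/B and of B\A, and each entry is a leaf under its type. The forest has N leaves, so the nodes with several children have at most 2N − 2 children in all. Remove useless symbols, and substitute away every nonterminal other than s that has a single production. At most 2N productions remain.

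For ABᴮ, interpret each primitive type, and s, as the set of strings that derive it by application alone. Interpret A/B as the set of strings u such that uv lies in A for every v in B, and interpret B\A symmetrically. Since arguments are primitive, each word lies in each of its types. Application is sound for this interpretation, and so is composition A/B, B/C₁/…/Cⱼ → A/C₁/…/Cⱼ of any degree, as well as their mirror images. So composition adds no sentence.

For AB⁺, each entry gives one production for its final result, in which a repetitive argument B becomes a nonterminal B⁺. The productions B⁺ → B and B⁺ → B B⁺ are needed only when B is the final result of some entry.

For CLG, the two lists of an entry are consumed from the front, until the type is d(nil, nil), d([c], nil) or d(nil, [c]). Each of these three outcomes gives at most one production. ∎

**Proposition 10.** A context-free grammar with N productions has an equivalent grammar in each of the five formalisms, whose number of entries is bounded in terms of N and |Σ|.

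*Proof.* Remove useless symbols and unit productions, and apply the usual conversion to Greibach normal form [14]. The number of its rounds is bounded in terms of N. Each round at most squares or doubles the number of productions, whatever their lengths. At most |Σ| further productions replace the non-initial terminals.

A production X → wY₁…Yⱼ gives the entry w ▷ X/Yⱼ/…/Y₁, together with a copy with final result s if X is the start symbol. This settles AB and AB⁺, and also ABᴮ by the soundness argument above.

For CLG, write these types as d([X], [Y₁, …, Yⱼ]) and d(nil, [Y₁, …, Yⱼ]). The first rule becomes application and the second becomes composition, so the language is unchanged.

For CCG, make two copies of each primitive type, of colours 0 and 1, and give s colour 0. Colour each entry in every way such that the innermost argument has the colour of the final result and the colours alternate from there outwards. Every derivation can be coloured from the root, so the language is unchanged. Application and composition preserve this pattern. Substitution never applies, since its first premise requires B and C to have different colours and its second requires them to have the same colour. ∎

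**Corollary 3.** AB, AB⁺, ABᴮ and CLG absorb one another, and CCG absorbs all four. The languages of the k-valued AB grammars with arbitrary types are languages of k′-valued flat AB grammars, for some k′ depending only on k and Σ.

So Kanazawa's theorem on learning k-valued AB grammars from strings follows from its flat special case.

### 5.2 The Substitution Rule

**Proposition 11.** For each m ≥ 1 there is a rigid flat CCG grammar over four words such that every AB grammar for its language, flat or not, has at least ½ log(m + 1) entries.

*Proof.* Take the entries

h ▷ s/p/…/p/q (with m occurrences of p), y ▷ p/q, z ▷ p, x ▷ q.

Every sentence starts with h and contains x. Before the first x, the only possible steps are substitutions with y, each of which removes one p. After it, any further y reintroduces q and so requires another x. The sentences with exactly one x are therefore the m + 1 strings h yⁱ x z^{m−i}, for 0 ≤ i ≤ m.

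Take a context-free grammar for the language, with K productions and no useless symbol. Let μ(α) be the least number of x's in a terminal string derived from α. Keep only the productions X → α with μ(X) = μ(α), and remove useless symbols again. The remaining grammar generates exactly these m + 1 strings.

They all have the same length, so each nonterminal derives strings of a single length. The position of x determines the sentence, so a nonterminal that does not produce x derives a single string. In a smallest derivation, no nonterminal is repeated on the path to x. The set of productions on that path thus determines their order, and hence the sentence. So m + 1 ≤ 2^K, and Proposition 9 concludes. ∎

**Corollary 4.** None of AB, AB⁺, ABᴮ and CLG absorbs CCG. Over four words, the rigid flat CCG languages are contained in none of Kanazawa's classes of k-valued AB languages.

## 6 Conclusion

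The set of rules in Moreau's theorem on strings cannot be fixed once and for all. Every branching flat formalism misses a learnable class of rigid grammars, and the number of primitive types cancelled by one rule already gives an infinite strict hierarchy. A single formalism does suffice once its derivations may exceed linear size by any computable unbounded factor.

Our lower bound uses an unbounded supply of primitive types, and it concerns only the number of entries. Two questions therefore remain. Does one branching flat formalism absorb all the others when the grammars to be translated have boundedly many primitive types? And does one of them at least generate all their languages, with no bound on the lexicon?
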